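# Logarithmic Regret under Average Budget Constraints: A Short Proof with Two Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online resource allocation when the average cost of the accepted requests must stay below a threshold at all times. The main theorem of Ao, Chen, Simchi-Levi and Zhu (2024) concerns their Multilevel Logarithmic Buffer (MLB) policy under discrete arrivals. It bounds the regret by $O(\ln T)$ on non-degenerate instances and by $O(\ln^2T)$ on degenerate ones. We give a short, self-contained proof. We price the budget in hindsight and let the price drop once, at a period in which the policy has just rejected a request and therefore holds little budget. The only probabilistic tool is Kingman's bound for a queue, whose proof we include. The argument makes no distinction between degenerate and non-degenerate instances, and it gives $O(\ln T)$ regret for both, with explicit constants.

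## 1. Introduction

Many allocation systems must decide on each request as it arrives while keeping the running average cost of the accepted requests below a target. Per-capita public services and online false discovery control are two examples. Once the target is subtracted from each cost, such a system becomes a knapsack that starts with no budget and is refilled by the requests of negative cost.

Ao et al. (2024) study this model and show that standard re-solving heuristics can lose $\Omega(\sqrt T)$ or more against the hindsight optimum over $T$ periods. Their MLB policy instead accepts a request only when the budget clears a safety buffer that depends on the request's type. Their main result, Theorem 3 of that paper, says that MLB has polylogarithmic regret.

Their proof, the only one we know of, interpolates between MLB and the hindsight optimum one period at a time. It then estimates the probability that each decision is wrong. This is delicate on degenerate instances, where the budget behaves like a random walk without drift. In this paper we compare the two over the whole horizon at once, and the driftless walk never has to be analyzed.

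### 1.1. Main Contributions

Our contributions are the following two points. Table 1 compares the two proofs.

1. We prove Theorem 3 of Ao et al. (2024) for the same policy and benchmark, including its stated dependence on the distribution. The new step is a choice of dual prices that takes two values and switches at a last rejection time. No structural property of the hindsight solution is needed beyond its feasibility.

2. The same argument gives a stronger statement. The regret on degenerate instances falls from $O(\ln^2T)$ to $O(\ln T)$, and the bound does not deteriorate as an instance approaches degeneracy.

| | Ao et al. (2024) | This paper |
|---|---|---|
| Comparison with the benchmark | Hybrid policies, exchange arguments, rounding of a linear relaxation | One weak-duality inequality |
| Probabilistic tools | Large deviation bounds, a coupling with a reflected walk, Nagaev's normal approximation for the maximum of a walk | Kingman's bound, applied three times |
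| Degenerate instances | Separate argument, $O(\ln^2T)$ | Same argument, $O(\ln T)$ |

**Table 1.** The two proofs of the regret bound for MLB.

### 1.2. Related Work

**Online knapsack with replenishment.** The model, the policy and the benchmark are taken from Ao et al. (2024). So is the observation that a gap between two logarithmic buffers protects the low-cost requests, and our Lemma 3(a) condenses their argument for it. Kumar and Kleinberg (2022) obtain bounded regret when replenishment is controlled and the fluid program is non-degenerate. Vera et al. (2024) allow restocking in a finite-support model. Chen et al. (2026) allow several resources and an unknown distribution. For finite supports they prove $O(\ln T)$ regret under non-degeneracy, and an $\Omega(\sqrt T)$ lower bound for a degenerate instance of their more general model.

**Threshold policies for discrete distributions.** The period-by-period comparison in Ao et al. (2024) is related to the compensated coupling of Vera and Banerjee (2021). Our treatment of high-cost requests is closer to Arlotto and Gurvich (2019). They show, for the multi-secretary problem, that a budget which reaches a midpoint threshold is pulled back to it from both sides. Lemma 3(b) applies their idea to MLB. The underlying estimate, Lemma 2, is classical (Lindley 1952, Kingman 1964).

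**Dual prices.** Bounding regret by priced leftover inventory plus reduced costs is a standard technique. It is used with fixed fluid prices in dynamic matching, for example (Wei et al. 2023, Gupta 2024). In offline energy harvesting, the optimal prices are known to form a staircase that steps only when the battery is empty (Ozel et al. 2011, Ho and Zhang 2012). Our prices are an approximate staircase of this kind, read off from the trajectory of the online policy.

### 1.3. Notations

We write $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The indicator of an event is $\mathbf 1\{\cdot\}$. Empty sums equal zero, and $\min\emptyset=\infty$. In Corollary 1 and its proof, $O(\cdot)$ hides only absolute constants.

## 2. Problem Setup

In each period $t\in[T]$, a request arrives with reward $r^{(t)}$ and adjusted cost $a^{(t)}$. The adjusted cost is the actual cost minus the request's allowance under the average-cost target. The decision $X^{(t)}\in\{0,1\}$ equals one if the request is accepted. The budget evolves by

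$$B^{(1)}=0,\qquad B^{(t+1)}=B^{(t)}-a^{(t)}X^{(t)},$$

and the average budget constraint says that it never becomes negative.

**Assumption 1.** The requests are i.i.d. A request has type $i\in\{-m,\dots,n\}$ with probability $p_i>0$, and then has cost $a_i\in[-1,1]$ and reward $r_i\in[0,1]$.

We label the types so that $a_i>0$ exactly when $i\ge1$, and so that the ratios $\theta_i=r_i/a_i$ satisfy $\theta_1\ge\dots\ge\theta_n$.

### 2.1. Analysis Framework

The benchmark is the hindsight optimum with any-time constraints,

$$f_{\mathcal D}^T(\mathbf{HO}_{\rm any})=\mathbb E\left[\max\left\{\sum_{t=1}^Tr^{(t)}Y^{(t)}:\ Y\in\{0,1\}^T,\ \sum_{t=1}^sa^{(t)}Y^{(t)}\le0\ \ \forall s\in[T]\right\}\right],$$

where $\mathcal D$ is the arrival distribution. The regret of a policy $\pi$ is the benchmark minus its expected reward $f_{\mathcal D}^T(\pi)$.

Let $\Delta_i=\sum_{j\le i}p_ja_j$, and let $i_0$ be the largest index with $\Delta_{i_0}<0$. As in the theorem we reprove, $i_0$ exists and $0\le i_0<n$. We abbreviate

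$$k=i_0+1,\qquad \delta=|\Delta_{i_0}|,\qquad \gamma=p_{k+1}a_{k+1},$$

with $\gamma=1$ if $k=n$. Thus $\delta,\gamma\in(0,1]$ and $\Delta_k\ge0$.

Types $1,\dots,k-1$ are *low-cost*, type $k$ is the *boundary* type, and types above $k$ are *high-cost*. The instance is *degenerate* if $\Delta_k=0$.

### 2.2. Multilevel Logarithmic Buffer Policy

Let $h_t=T-t+1$ be the number of remaining periods.

> **Algorithm 1 (MLB; Ao et al. 2024).** Fix coefficients $C_{\rm low}$ and $C_{\rm mid}$, and put $K_i=(\Delta_k+\Delta_i)/2$ for $i>k$. In period $t$, accept a request of type $i$ exactly when $B^{(t)}\ge a_i$ and
>
> $$B^{(t)}\ \ge\ \begin{cases}0,& i\le1,\\ C_{\rm low}\ln h_t,& 2\le i<k,\\ C_{\rm mid}\ln h_t,& i=k\ge2,\\ K_ih_t+C_{\rm mid}\ln h_t,& i>k.\end{cases}$$

In particular, every request with $a_i\le0$ is accepted. The coefficients chosen by Ao et al. (2024) are

$$C_{\rm low}=|\Delta_{i_0-1}|^{-1},\qquad C_{\rm mid}=C_{\rm low}+|\Delta_{i_0}|^{-1}.\tag{1}$$

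When $i_0=0$ there is no low-cost type and $\Delta_{i_0-1}$ may be an empty sum. In that case we read (1) with $C_{\rm low}=0$. Appendix A.3 shows that the original statement needs such a convention. Theorem 1 below does not rely on it.

## 3. Logarithmic Regret with or without Degeneracy

### 3.1. One Bound Covers Both Cases

**Theorem 1.** *Let $C_{\rm low}\ge0$ and $C:=C_{\rm mid}\ge C_{\rm low}+1/\delta$. For every $T\ge1$,*

$$f_{\mathcal D}^T(\mathbf{HO}_{\rm any})-f_{\mathcal D}^T(\mathbf{MLB})\ \le\ \frac{25\,C\ln T}{\delta}+\frac{10\,C}{\gamma}+\frac{21\ln T}{\gamma^2}.$$

The original theorem follows at once. Its statement involves $\sigma_{\mathcal D}$, the standard deviation of the cost that the fluid solution incurs in one period. That cost lies in $[-1,1]$, so $\sigma_{\mathcal D}\le1$.

**Corollary 1 (Theorem 3 of Ao et al. 2024).** *With the coefficients (1) and $T\ge2$, the regret of MLB satisfies the following bounds. Terms containing $\gamma$ are omitted if there is no high-cost type.*

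1. *(Non-degenerate) If $\Delta_k>0$, it is*
$$O\left(\frac{\ln T}{\delta^2}+\frac{\ln T}{\delta\Delta_k}+\frac1{\Delta_k^2}+\frac{\ln T}{\delta\gamma}+\frac{\ln T}{\gamma^2}\right).$$

2. *(Degenerate) If $\Delta_k=0$, it is*
$$O\left(\frac{\ln^2T}{\sigma_{\mathcal D}^2\delta^2}+\frac{\ln T}{\delta\gamma}+\frac{\ln T}{\gamma^2}\right).$$

We make two comments on the scope of Theorem 1.

- It covers the larger coefficients that Ao et al. (2024) allow in the discussion of their theorem. It also allows $C_{\rm low}=0$, so the low-cost types need no buffer of their own.
- It depends on the high-cost types only through $\gamma$, as the original statement asserts. The calculation in the appendix of Ao et al. (2024) uses the slopes $(\Delta_{i-1}+\Delta_i)/2$ and ends with a sum over all high-cost types. We work with the stated slopes $K_i$.

### 3.2. Main Idea of Proof

We give up the last $N$ periods and analyze the first $S$, where

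$$N=\lceil4C/\gamma\rceil,\qquad S=T-N.$$

Since $C\ge1\ge\gamma$, we have $4\le N\le5C/\gamma$. If $T\le N$, the regret is at most $N$ and Theorem 1 holds. From now on we assume $T>N$.

Put $K=K_{k+1}=\Delta_k+\gamma/2$. We define the lowest high-cost buffer, the first time the budget reaches it, and the deviation from it afterwards:

$$b_t=Kh_t+C\ln h_t,\qquad \nu=\min\{t\le S+1:B^{(t)}\ge b_t\},\qquad D_t=(B^{(t)}-b_t)\mathbf 1\{t\ge\nu\}.$$

If $k=n$, we set $\theta_{k+1}=0$, $\nu=\infty$ and $D_t=0$, and the statements below about $K$ and $b_t$ are not needed.

Let $\tau$ be the last period $t\le S$ with $t<\nu$ in which a boundary request is rejected, with $\tau=0$ if there is none. We price one unit of budget at

$$\lambda_t=\begin{cases}\theta_k,&t\le\tau,\\ \theta_{k+1},&t>\tau.\end{cases}\tag{2}$$

These prices depend on the future. This is harmless because we use them on one sample path at a time.

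Up to time $\tau$, a boundary request is worth exactly the budget it consumes, so rejecting it costs nothing, however often this happens. After $\tau$, the same holds for type $k+1$. Lowering the price costs at most $\theta_k$ times the budget held at that moment. Since a boundary request has just been rejected, that budget is below $C\ln T$. We therefore need no information about the distribution of $\tau$ or $\nu$, which is why degeneracy plays no role.

The first lemma makes this precise. Let $R$ be the number of low-cost requests that MLB rejects in periods $1,\dots,S$.

**Lemma 1 (Two prices).** *The regret of MLB is at most*

$$2N+\frac{2C\ln T}{\delta}+\mathbb E[R]+\frac{\mathbb E|D_{S+1}|}{\gamma}+\sum_{t=1}^S\frac{2\,\mathbb E|D_t|}{\gamma h_t}.$$

Both $R$ and $D_t$ concern excursions of the budget against a drift that is bounded away from zero. One classical estimate controls them.

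**Lemma 2 (Kingman's bound).** *Let $\xi_1,\dots,\xi_S$ be i.i.d., with mean $-\epsilon<0$ and values in an interval of length $2$. Suppose that $Z_1\le2$ and $Z_{t+1}\le\max\{2,Z_t+\xi_t\}$ for $t\in[S]$. Then, for all $t\in[S+1]$ and all real $x$,*

$$\mathbb P(Z_t>2+x)\le e^{-2\epsilon x},\qquad \mathbb E[(Z_t)_+]\le2+\frac1{2\epsilon}.$$

**Lemma 3 (Budget estimates).** *Under MLB:*

*(a) $\mathbb E[R]\le23\,C\ln T/\delta$.*

*(b) $\mathbb E|D_t|\le7/\gamma$ for every $t\in[S+1]$.*

Substituting Lemma 3 into Lemma 1 gives Theorem 1. Appendix A records the substitution, and Appendix B proves the three lemmas in full.

## 4. Conclusion

The regret guarantee of MLB follows from a single change of price and a classical queueing bound. Choosing the time of that change in hindsight removes the separate analysis of degenerate instances, and with it one factor of $\ln T$.

We have not tried to optimize the dependence on $\delta$ and $\gamma$, and we do not address lower bounds. The argument uses the ordering of types by reward per unit cost, which is special to a single resource. It would be interesting to know which problems with several resources admit similar prices.

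## References

Ao R, Chen H, Simchi-Levi D, Zhu F (2024) Online resource allocation with average budget constraints. arXiv:2402.11425. Theorem numbers refer to the version with this title.

Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Chen Y, Zhou Y, Mo B, Ying J, Ruan Y, Ye Z (2026) Online linear programming with replenishment. arXiv:2601.14629.

Gupta V (2024) Greedy algorithm for multiway matching with bounded regret. *Operations Research* 72(3).

Ho CK, Zhang R (2012) Optimal energy allocation for wireless communications with energy harvesting constraints. *IEEE Transactions on Signal Processing* 60(9).

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301).

Kingman JFC (1964) A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60(2).

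Kumar R, Kleinberg R (2022) Non-monotonic resource utilization in the bandits with knapsacks problem. *Advances in Neural Information Processing Systems* 35.

Lindley DV (1952) The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society* 48(2).

Ozel O, Tutuncuoglu K, Yang J, Ulukus S, Yener A (2011) Transmission with energy harvesting nodes in fading wireless channels: Optimal policies. *IEEE Journal on Selected Areas in Communications* 29(8).

Vera A, Arlotto A, Gurvich I, Levin E (2024) Dynamic resource allocation: The geometry and robustness of constant regret. *Mathematics of Operations Research*.

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

Ville J (1939) *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.

Wei Y, Xu J, Yu SH (2023) Constant regret primal-dual policy for multi-way dynamic matching. *Proceedings of ACM SIGMETRICS 2023*.

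## Appendix A. Proof of Results in Section 3

### A.1. Proof of Theorem 1

Since $T>N\ge4$, we have $\ln T\ge1$ and $\sum_{t=1}^S1/h_t\le\ln T$. By Lemmas 1 and 3, the regret is at most

$$2N+\frac{25\,C\ln T}{\delta}+\frac{7(1+2\ln T)}{\gamma^2}\ \le\ \frac{10\,C}{\gamma}+\frac{25\,C\ln T}{\delta}+\frac{21\ln T}{\gamma^2}.\qquad\square$$

### A.2. Proof of Corollary 1

If $i_0\ge1$, then $|\Delta_{i_0-1}|=\delta+p_{i_0}a_{i_0}\ge\delta$. If $i_0=0$, then $C_{\rm low}=0$. In both cases (1) gives $C\le2/\delta$, so Theorem 1 bounds the regret by

$$\frac{50\ln T}{\delta^2}+\frac{20}{\delta\gamma}+\frac{21\ln T}{\gamma^2}.$$

Both claims follow because $\sigma_{\mathcal D}\le1$ and $\ln T\ge\ln2$. If $k=n$, then $\gamma=1$ and the whole expression is $O(\ln T/\delta^2)$. $\square$

### A.3. The Convention for $i_0=0$

This remark is not used in the proofs. It shows that Corollary 1 would be false if $C_{\rm low}=|\Delta_{-1}|^{-1}$ were used when $i_0=0$.

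Let types $-1,0,1,2$ have cost-reward pairs $(-1,\frac12)$, $(-1,1)$, $(1,1)$, $(1,\frac12)$, with probabilities $\frac1{2T}$, $\frac13-\frac1{2T}$, $\frac13$, $\frac13$. Then $\delta=\gamma=1/3$ and $\sigma_{\mathcal D}^2=2/3$. However, $C_{\rm mid}>2T$, so type 2 is always rejected before period $T$.

Put $s=\lfloor\sqrt T\rfloor$. The budget dominates a centered random walk with step variance $2/3$. By the central limit theorem, $B^{(T-s+1)}\ge s$ with probability bounded away from zero. On that event, the benchmark can copy MLB for $T-s$ periods and then accept everything, which gains at least $(s-1)/6$ in conditional expectation. The regret is therefore $\Omega(\sqrt T)$.

## Appendix B. Proof of Lemmas

For $t\le S+1$ we have $h_t\ge N\ge4$, so $C\ln h_t>1$ exceeds every cost. This gives the following property of MLB.

**(P)** If $B^{(t)}\ge C\ln h_t$, a request of any type $i\le k$ is accepted in period $t$. If $B^{(t)}\ge b_t$, so is a request of type $k+1$.

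### B.1. Proof of Lemma 1

*Step 1: the size of the prices.* We have $a_k\ge p_ka_k=\Delta_k+\delta\ge\delta$ and $a_{k+1}\ge\gamma$. Also $K\le p_ka_k+p_{k+1}a_{k+1}$. Hence

$$\theta_{k+1}\le\theta_k\le\frac1\delta,\qquad \theta_{k+1}\le\frac1\gamma,\qquad \theta_{k+1}K\le p_kr_k+p_{k+1}r_{k+1}\le1.\tag{3}$$

*Step 2: weak duality.* Fix a sample path. Let $X$ be the decisions of MLB and let $Y$ be a hindsight optimal solution. Feasibility of $Y$ gives

$$\sum_{t=1}^sa^{(t)}(Y^{(t)}-X^{(t)})\le B^{(s+1)}\qquad(0\le s\le T).$$

Multiply the case $s=\tau$ by $\theta_k-\theta_{k+1}$, multiply the case $s=S$ by $\theta_{k+1}$, and add. The left side becomes $\sum_{t\le S}\lambda_ta^{(t)}(Y^{(t)}-X^{(t)})$, with $\lambda_t$ as in (2). Define

$$g_t=(r^{(t)}-\lambda_ta^{(t)})(Y^{(t)}-X^{(t)}).$$

The last $N$ periods carry reward at most $N$, so

$$\sum_{t=1}^Tr^{(t)}(Y^{(t)}-X^{(t)})\le N+\theta_kB^{(\tau+1)}+\theta_{k+1}B^{(S+1)}+\sum_{t=1}^Sg_t.\tag{4}$$

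If $\tau=0$, then $B^{(\tau+1)}=0$. Otherwise a boundary request is rejected at $\tau$, and (P) gives $B^{(\tau+1)}=B^{(\tau)}<C\ln T$. By the definitions of $\nu$ and $D_t$,

$$B^{(S+1)}\le b_{S+1}+|D_{S+1}|\le KN+C\ln T+|D_{S+1}|.$$

Using (3), we obtain

$$\theta_kB^{(\tau+1)}+\theta_{k+1}B^{(S+1)}\le N+\frac{2C\ln T}{\delta}+\frac{|D_{S+1}|}{\gamma}.\tag{5}$$

It remains to bound $g_t$ for $t\le S$. Let $i$ be the type of request $t$.

*Step 3: rejected requests.* Here $a_i>0$ and $g_t\le(r_i-\lambda_ta_i)_+\le1$.

- If $i<k$, the rejection is counted by $R$.
- If $i>k$, then $\lambda_t\ge\theta_i$, so $g_t\le0$.
- If $i=k$ and $t<\nu$, then $t\le\tau$ and $\lambda_t=\theta_k$, so $g_t=0$.
- If $i=k$ and $t\ge\nu$, then (P) gives $-D_t>Kh_t\ge\gamma h_t/2$, so $g_t\le1\le2(D_t)_-/(\gamma h_t)$.

*Step 4: accepted requests.* Here $g_t\le(\lambda_ta_i-r_i)_+$, which vanishes for $i\le k$ because $0\le\lambda_t\le\theta_k$. If $i>k$, acceptance requires $B^{(t)}\ge b_t$. Then $t\ge\nu>\tau$ and $\lambda_t=\theta_{k+1}$. Thus $g_t\le0$ for $i=k+1$, and $g_t\le a_i/\gamma$ for $i>k+1$.

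Accepting a type $i>k+1$ further requires

$$D_t\ge(K_i-K)h_t=(\Delta_i-\Delta_{k+1})h_t/2.$$

The variable $D_t$ is determined by the first $t-1$ requests. Conditional on them, the expected contribution of an acceptance in period $t$ is therefore at most

$$\frac1\gamma\sum_{i>k+1}p_ia_i\,\mathbf 1\left\{\Delta_i-\Delta_{k+1}\le\frac{2(D_t)_+}{h_t}\right\}\ \le\ \frac{2(D_t)_+}{\gamma h_t}.$$

Indeed, if $j$ is the largest index whose indicator equals one, the sum is exactly $\Delta_j-\Delta_{k+1}$. If there is no such index, the sum is zero.

Steps 3 and 4 together give

$$\mathbb E\sum_{t=1}^Sg_t\le\mathbb E[R]+\sum_{t=1}^S\frac{2\,\mathbb E|D_t|}{\gamma h_t}.$$

Taking expectations in (4) and (5) completes the proof. $\square$

### B.2. Proof of Lemma 2

Fix $t$ and put $W_j=\xi_{t-1}+\dots+\xi_{t-j}$, with $W_0=0$. Unrolling the recursion gives $Z_t\le2+\max_{0\le j<t}W_j$.

Hoeffding's lemma states that a random variable $\xi$ with values in an interval of length $2$ satisfies $\mathbb Ee^{u\xi}\le e^{u\mathbb E\xi+u^2/2}$ for all real $u$ (Hoeffding 1963). With $u=2\epsilon$ it gives $\mathbb Ee^{2\epsilon\xi_1}\le1$. Hence $e^{2\epsilon W_j}$ is a nonnegative supermartingale in $j$ that starts at one.

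Such a process ever reaches a level $y>0$ with probability at most $1/y$ (Ville 1939). Taking $y=e^{2\epsilon x}$ proves the tail bound. Integrating it over $x\ge0$ proves the bound on the mean. $\square$

### B.3. Proof of Lemma 3

For $j\ge0$, let $A_j^{(t)}=a^{(t)}\mathbf 1\{\text{request }t\text{ has type at most }j\}$. For fixed $j$, these variables are i.i.d. in $[-1,1]$ with mean $\Delta_j$. Since requests of nonpositive cost are always accepted, we have two comparisons.

- If MLB would reject every type above $j$ in period $t$, then $B^{(t+1)}\ge B^{(t)}-A_j^{(t)}$.
- If MLB would accept every type up to $j$ in period $t$, then $B^{(t+1)}\le B^{(t)}-A_j^{(t)}$.

**(a)** If $k=1$, then $R=0$. Otherwise, let

$$Z_t=\min\{\delta t/2,\ C\ln h_t\}-B^{(t)}.$$

The minimum rises by at most $\delta/2$ per period. Thus $Z_1\le2$, and $Z_t\le0$ implies $Z_{t+1}\le2$. If $Z_t>0$, then $B^{(t)}<C\ln h_t$ and every type above $k-1$ is rejected, so

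$$Z_{t+1}\le Z_t+A_{k-1}^{(t)}+\delta/2.$$

Lemma 2 therefore applies with $\epsilon=\delta/2$.

For $t\ge2C\ln T/\delta$, the minimum equals $C\ln h_t$. Rejecting a low-cost request in such a period requires $B^{(t)}<1+C_{\rm low}\ln h_t$, and hence $Z_t>(\ln h_t)/\delta-1$. By Lemma 2, this has probability at most $e^{3\delta}/h_t\le21/h_t$. Counting each earlier period as one rejection, we get

$$\mathbb E[R]\le\frac{2C\ln T}{\delta}+21\ln T\le\frac{23\,C\ln T}{\delta}.$$

**(b)** We may assume $k<n$. For $t\le S$, we have $0\le C\ln(h_t/h_{t+1})\le C/N\le\gamma/4$. Therefore

$$0\le\Delta_k+\gamma/2\ \le\ b_t-b_{t+1}\ \le\ \Delta_{k+1}-\gamma/4\le1.\tag{6}$$

*Above the buffer.* Let $Z_t=B^{(t)}-b_t$, so that $Z_1<0$ and $(Z_t)_+=(D_t)_+$. By (6), $Z_t\le0$ implies $Z_{t+1}\le2$. If $Z_t>0$, every type up to $k+1$ is accepted by (P), so

$$Z_{t+1}\le Z_t+\Delta_{k+1}-A_{k+1}^{(t)}-\gamma/4.$$

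Lemma 2 with $\epsilon=\gamma/4$ gives $\mathbb E[(D_t)_+]\le2+2/\gamma$.

*Below the buffer.* Now let $Z_t=-D_t$, so that $Z_1=0$. If $t<\nu$, then $Z_{t+1}\le0$ by the definition of $\nu$. If $t\ge\nu$ and $Z_t\le0$, then $Z_{t+1}\le1$ by (6). If $t\ge\nu$ and $Z_t>0$, then $B^{(t)}<b_t$ and every type above $k$ is rejected, so

$$Z_{t+1}\le Z_t+A_k^{(t)}-\Delta_k-\gamma/2.$$

Lemma 2 with $\epsilon=\gamma/2$ gives $\mathbb E[(D_t)_-]\le2+1/\gamma$.

Adding the two bounds yields $\mathbb E|D_t|\le4+3/\gamma\le7/\gamma$. $\square$
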